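# Data Deletion Can Provably Speed Up Adaptive RL When Actions Serve as Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to adapt to an unknown environment is to pair a universal policy with a context estimator that sees a short window of states and actions, and to retrain the estimator on its own trajectories. Budhraja et al. observed that randomly deleting training data improves this procedure. We identify a mechanism for such an improvement and prove rates for the full closed loop. The last action can encode the previous estimate, so retraining can turn a window estimator into a recursive filter. Old data slows this process down.

We consider exact least squares over a convex class that can read the previous estimate from the window and correct it on average. For linear classes with an excitation condition, $T$ rounds with tuned deletion on episodes of length $H$ give mean squared context error $O(\log T/T+H^{-1/2})$ at a randomly chosen recent round. For a fixed number of episodes per round, the dependence on $T$ is minimax optimal up to the logarithm. Under further regularity conditions, keeping all data is polynomially slower on every instance whose first fit is inaccurate, and its error is $\Omega(T^{-1/2})$ if estimates need no clipping. For a family of nonlinear plants, both rates hold for the robustness gap. There, deletion comes within a constant factor of the best gap in the class after $O(\sqrt H\log H)$ rounds, while keeping all data requires $\Omega(H)$ rounds.

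## I. INTRODUCTION

An agent deployed in the real world must cope with parameters, such as mass or friction, that it cannot observe. Contextual Markov decision processes (cMDPs) model these parameters as a hidden context [2]. The method of Yu et al. [3] first trains a universal policy that is told the context. It then trains an estimator to supply the context from the last few transitions, alternating between fitting the estimator and collecting data with it.

Budhraja, Gangrade, Olshevsky and Saligrama [1] found that this method improves when a random part of the buffer is deleted after each round. The largest gain was for a small feedforward estimator. Their theorem treats the removal of one sample under a fixed mismatch between training and test data. As they note, it covers neither the feedback from the estimator to its data nor the deletion of a large fraction of the buffer. This leaves open whether the loop produces an accurate estimator, and whether deletion makes it do so faster.

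Our starting point is that the window contains actions, and the actions were computed from earlier estimates. An estimator with no internal state can therefore pass information to itself through the controller. To build a long memory, it must learn to trust its previous estimate. A buffer filled by older and worse estimators teaches it to trust that estimate too little.

We assume exact refitting over a convex class that contains one estimator that copies the previous estimate and one that corrects it on average. The learner is not told which ones they are. Our contributions are as follows.

1. For any compact class of this kind, training with sufficiently slow deletion brings the error down to $O(H^{-1/2})$ plus an arbitrarily small term. No contraction or closeness to an equilibrium is assumed.
2. For linear classes with an excitation condition, retention probability $\alpha$ gives error $O(\alpha^{T/2}+(1-\alpha)+H^{-1/2})$, even with one episode per round. If each step has its own weights and the assumptions hold stepwise, the error at step $h$ has $1/h$ in place of $H^{-1/2}$. These upper bounds, and the one in item 1, are for a randomly chosen recent round.
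3. Under additional regularity, and if the first fit is inaccurate, keeping all data is polynomially slower on every instance. Its error is $\Omega(T^{-1/2})$ when estimates need no clipping.
4. No learner can guarantee error $o(1/N)$ from $N$ episodes under the assumptions of item 2.

## II. RELATED WORKS

Context estimators trained on their own trajectories are used in [3] and [4]. The recent paper [5] proposes to prioritize their training samples by recency and prediction error.

Without deletion, the procedure is an instance of DAgger [6]. The closest analysis is that of Sun et al. [7], who use DAgger to train a filter that takes its own prediction as input. They bound the filtering error by the regret plus the best training error on the collected data. In our setting that training error depends on the quality of the earlier estimators, so the bound alone does not show that the error becomes small. Swamy et al. [8] study on-policy imitation with hidden contexts, using policies that see the whole history.

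Cheng and Boots [9] prove polynomial rates for DAgger when a stability constant is below one. Convergence results for repeated retraining in performative prediction [10], [11] similarly bound the sensitivity of the data to the model. Our upper bounds need no such condition.

Kearns, Roth and Ryu [12] study a chain of separately trained regressors, each of which sees its predecessor's prediction. They obtain excess error of order $1/\sqrt{\text{depth}}$ by telescoping the improvements along the chain. We use the same idea along an episode. In our problem, one estimator is refitted repeatedly to a mixture of data from its own earlier versions, and the question is how many refits it needs.

Using actions as memory is an old idea [13]. Our proofs also use the standard follow-the-leader comparison; see [14] for discounted online regression. To our knowledge, the rates and the separation proved here are new.

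## III. PROBLEM STATEMENT

Each episode draws a context $c\sim\mathcal D$ from a compact convex set $\mathcal C\subset\mathbb R^p$ of diameter at most one. A universal policy $K$ and an initial estimate $\hat c_0\in\mathcal C$ are given.

At step $h=1,\dots,H$, the agent plays $a_{h-1}=K(\hat c_{h-1})(s_{h-1})$ and observes $s_h$. The window $X_h$ consists of the last $k\ge1$ transitions. An estimator $\phi$ produces
$$\hat c_h=\Pi(\phi(X_h)),\qquad e_h:=c-\hat c_h,$$
where $\Pi$ clips the output by Euclidean projection onto $\mathcal C$. Write $\operatorname{av}$ for the average over $h=1,\dots,H$. The *risk* of $\phi$ is its error on its own trajectories,
$$R(\phi)=\mathbb E_\phi\operatorname{av}\|e_{h-1}\|^2 .$$

Estimators belong to a convex class $\mathcal F$ that is compact in the supremum norm and has diameter at most $D$, where $D\ge1$. One example is the set of all maps with a given Lipschitz constant from a compact window space into $\mathcal C$.

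We call $\mathcal F$ *linear* if it consists of the maps $\phi_w(X)=\Psi(X)w$. Here $\Psi(X)\in\mathbb R^{p\times d}$ has operator norm at most one, and $w$ ranges over a compact convex set $W\subset\mathbb R^d$ of diameter at most $D$. The features $\Psi$ may be nonlinear. All maps and selections are taken to be measurable.

## IV. MAIN METHOD

We analyze Algorithm 1 of [1], with exact fitting and independent deletions. Let $\alpha\in(0,1]$ be the retention probability and put $\delta=1-\alpha$. The training loss of episode $i$ is
$$\ell_i(\phi)=\operatorname{av}\|\phi(X_{i,h})-c_i\|^2 .$$

> **Algorithm 1.** Start with an empty buffer. In round $t=1,2,\dots$:
> 1. Collect $n\ge1$ independent episodes. In round 1, give $K$ the true context, so that $\hat c_h\equiv c$. In later rounds, use $\phi_{t-1}$.
> 2. Add these episodes to the buffer and call the result $B_t$.
> 3. Choose $\phi_t\in\arg\min_{\phi\in\mathcal F}\sum_{i\in B_t}\ell_i(\phi)$.
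> 4. Delete each episode of $B_t$ independently with probability $\delta$.

The expected risk in round $t\ge2$ is $r_t=\mathbb E R(\phi_{t-1})$, and we set $r_1=0$. Our upper bounds concern
$$\bar r_T=\frac{\sum_{t=2}^T\alpha^{T-t}r_t}{\sum_{t=2}^T\alpha^{T-t}},$$
the expected risk of the estimator deployed in a randomly chosen recent round.

The following heuristic explains the rates and is not used in the proofs. Suppose that the window reveals $\hat c_{h-1}$ and an unbiased measurement $y_h$ of $c$ with variance $\sigma^2$. Consider the estimators $(1-g)\hat c_{h-1}+gy_h$. If the estimates stored in the buffer have mean squared error $x$, least squares selects $g=x/(x+\sigma^2)$. When deployed, this filter has steady-state error
$$\frac{g\sigma^2}{2-g}\approx\frac x2 .$$
This is the halving of Newton's method for a critical Riccati equation [15].

If a fraction $f_t$ of the buffer is new in round $t$, then $x$ shrinks by the factor $1-f_t/2$. Keeping everything gives $f_t=1/t$ and $x\approx t^{-1/2}$. Deletion keeps $f_t$ bounded away from zero. In a general class a refit can make the filter worse, so the proof needs a different argument.

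## V. DATA DELETION IN THE CLOSED LOOP

### A. Training with deletion

**Assumption 1 (Copying).** Some $\phi^\circ\in\mathcal F$ satisfies $\phi^\circ(X_h)=\hat c_{h-1}$, whichever estimates were given to $K$.

**Assumption 2 (Correcting).** There are $\phi^+\in\mathcal F$ and $\mu\in(0,1]$ such that $u=\phi^+-\phi^\circ$ satisfies
$$\mathbb E_\phi\operatorname{av}\,u(X_h)^\top e_{h-1}\ge\mu R(\phi)\qquad\text{for all }\phi\in\mathcal F .$$

**Assumption 3 (Excitation).** The class is linear, and there are $\lambda>0$ and $r_0\in(0,1]$ such that $R(\phi)\le r_0$ implies $\mathbb E_\phi\operatorname{av}\Psi(X_h)^\top\Psi(X_h)\succeq\lambda I$.

Assumption 1 says that the previous estimate can be decoded from the window. Assumption 2 holds with $\mu=1$ if $\phi^+(X_h)$ is conditionally unbiased for $c$ given $c$ and the history through step $h-1$, however noisy it is. Neither estimator needs to be accurate: $\phi^\circ$ never leaves $\hat c_0$, and $\phi^+$ may have constant risk. Excitation is required only when the estimates are already accurate.

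**Theorem 1 (Rate with deletion).** *Let Assumptions 1 and 2 hold.*

*(a) For every $\eta>0$ there are $\delta_0,A>0$, depending only on $\eta,\mu,D,\mathcal F$, such that $0<\delta\le\delta_0$ and $T\ge A/\delta$ imply*
$$\bar r_T\le\eta+\frac{4D}{\mu\sqrt H}.$$

*(b) If Assumption 3 also holds, there is $C=C(d,D,\mu,\lambda,r_0)$ such that for all $\delta\in(0,1)$, $T\ge2$ and $H,n\ge1$,*
$$\bar r_T\le C\left(\alpha^{T/2}+\delta+H^{-1/2}\right).$$
*In particular, $\delta=2\log T/T$ gives $\bar r_T=O(\log T/T+H^{-1/2})$.*

*Proof Sketch.* We track the *gain*, the amount by which the fitted estimator beats $\phi^\circ$ on the buffer. By Assumption 2, the gain per episode is at least a constant times the square of the buffer's risk. On its own trajectories, however, no estimator beats $\phi^\circ$ by more than $1/H$, because $\phi^\circ$ repeats its estimates one step later. New data therefore adds little gain, while deletion removes a fraction $\delta$ of the existing gain. The main work is to bound the gain created by refitting. The proof is in Appendix A. ∎

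With a step counter, a window estimator attains the rate $1/h$ of averaging all past measurements. In the *clocked* version of Algorithm 1, step $h$ has its own estimator, or *head*, $\phi^h\in\mathcal F$. It is fitted to the step-$h$ samples in the buffer. Define $\bar r_T^{\,h}$ like $\bar r_T$, with $\|e_h\|^2$ in place of $\operatorname{av}\|e_{h-1}\|^2$.

**Theorem 2 (Clocked estimators).** *Let Assumption 1 hold. Suppose that Assumptions 2 and 3 hold at each single step $h$ for every choice of heads, that is, without $\operatorname{av}$ and with $\mathbb E\|e_{h-1}\|^2$ in place of $R(\phi)$. Then for all $\delta\in(0,1)$, $T\ge2$, $n\ge1$ and $1\le h\le H$,*
$$\bar r_T^{\,h}\le C\left(\alpha^{T/2}+\delta+1/h\right),\qquad C=C(d,D,\mu,\lambda,r_0).$$

The proof is in Appendix B. The remaining results concern the version without a clock.

### B. Lower bounds

For a linear class, write $\phi^\circ=\phi_{w^\circ}$.

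**Assumption 4 (Regularity).** There are $\varrho\in(0,1]$ and $L>0$ with the following properties.

(i) The support of $\mathcal D$ is at distance at least $\varrho$ from the boundary of $\mathcal C$, and $\mathbb E\|c-\hat c_0\|^2\ge\varrho$.

(ii) If $w\in W$ and $\|w-w^\circ\|\le\varrho$, then $2w-w^\circ\in W$.

(iii) For each $w$ there is a function $m_w$ such that, when $\phi_w$ is deployed,
$$\big\|\mathbb E[\phi_w(X_h)-\hat c_{h-1}\mid c,\ \text{history through }h-1]-m_w(c)\big\|\le L\|w-w^\circ\|\,\|e_{h-1}\| .$$

Condition (ii) holds for small $\varrho$ if $W$ is a polytope or $w^\circ$ is an interior point. Condition (iii) is the substantial one. It says that the mean update depends only on $c$ when the estimate is correct, and deviates from this value at most in proportion to the error.

**Theorem 3 (Rate without deletion).** *Under Assumptions 1–4 there are $\kappa,\gamma>0$, depending only on $D,\mu,\lambda,r_0,\varrho,L$, such that the following hold for all $H,n\ge1$ and $T\ge2$.*

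*(a) Every $\phi\in\mathcal F$ has $R(\phi)\ge\kappa H^{-1/2}$.*

*(b) If $\alpha=1$, then $\mathbb ER(\phi_T)\ge\kappa\, r_2\,T^{\gamma-1}$. This remains true if each fit uses a uniformly random subset, of any prescribed positive size, of all episodes collected so far.*

*(c) If $\alpha=1$, each fit uses all episodes, and every $\phi\in\mathcal F$ takes values in $\mathcal C$, then*
$$\mathbb E\min_{2\le t\le T}R(\phi_t)\ge\kappa\, r_2\,T^{-1/2}.$$

*Proof Sketch.* For (c), the total gain created in round 2 can fall by at most $1/H$ per round. It keeps $w_t$ at distance about $t^{-1/2}$ from $w^\circ$. An update of that size injects enough noise to cause risk of the same order. The proof is in Appendix C. ∎

The factor $r_2$ is the risk after the first fit. In round 1 the actions reveal the label, so $\phi^\circ$ has zero training loss. If it is selected, then $r_2\ge\varrho$. The bounds are uniform in $n$, so collecting more episodes per round does not remove the slowdown. The subsampling in (b) is the "uniform deletion" of [1].

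**Theorem 4 (Minimax lower bound).** *For every $N\ge1$ there are two instances with a common class $\mathcal F$ that satisfy Assumptions 1–3, with absolute constants and for every $H$, and have the following property. Any learner that uses $N$ labeled episodes, and is not told the instance, has expected risk at least $1/(64N)$ on one of them. This holds even for estimators that see the whole history.*

For fixed $n$, the dependence on $T$ in Theorem 1(b) is therefore optimal up to the logarithm. The proof is in Appendix D.

### C. Application to nonlinear plants

Consider the plant
$$s_h=f(s_{h-1})+G(s_{h-1})c+a_{h-1}+\xi_h$$
with episode reward $-\sum_{h=1}^H\|s_h\|^2$. The map $f$ is arbitrary. The matrix $G(s)$ has full column rank, with singular values between two positive constants. The noise is i.i.d., bounded and centered, and has a density. Assume that $\operatorname{Cov}_{\mathcal D}(c)\succ0$, and let $C_{ev}$ be any bounded set containing the support of $\mathcal D$.

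The optimal universal policy is $K(c)(s)=-f(s)-G(s)c$. With $f$ and the pseudoinverse $G^\dagger$ evaluated at $s_{h-1}$, the last transition determines the features
$$z_h=-G^\dagger(a_{h-1}+f),\qquad y_h=G^\dagger(s_h-f-a_{h-1}).$$
Choose a cube $\mathcal C=[-b,b]^p$ whose interior contains the closure of $C_{ev}$ and all possible values of $y_h$. Let $\mathcal F$ consist of the maps $Uz_h+Vy_h+bv$ for which each row of $[U\ V\ v]$ has $\ell_1$ norm at most one.

As in [1], the robustness gap is $\sup_{c\in C_{ev}}(J^*(c)-J_\phi(c))/|J^*(c)|$. Here $J^*$ and $J_\phi$ are the expected episode rewards with the true and the estimated context.

**Corollary 5.** *For every such plant and every $H>p$, the following hold with constants independent of $T,H,n$.*

- *With $\delta=2\log T/T$, the estimator from a random round weighted as in $\bar r_T$ has expected gap $O(\log T/T+H^{-1/2})$.*
- *Without deletion, the best of $\phi_2,\dots,\phi_T$ has expected gap $\Omega(T^{-1/2}+H^{-1/2})$.*
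- *The best gap in $\mathcal F$ is $\Theta(H^{-1/2})$.*

Reaching a gap of order $H^{-1/2}$ thus takes $O(\sqrt H\log H)$ rounds with deletion and $\Omega(H)$ rounds without it. The calculations are in Appendix E.

**Remark (Comparison with the experiments in [1]).** A recurrent estimator does not need its actions as memory, which may be why such estimators gained less from deletion than the narrow feedforward network. Our theorems do not cover those experiments directly. The experiments use nonconvex networks and six rounds, and exact copying of a continuous estimate is generally impossible with discrete actions. We also do not explain why the wide network in [1] did not benefit, or why uniform deletion did well for the narrow one. Our constants are not optimized and may be exponential in $d$.

## VI. CONCLUSION

When actions reveal the previous estimate, retraining can give a window estimator a long memory. For linear classes that can copy and correct and are sufficiently excited, random deletion makes this happen at a nearly minimax rate. Under additional regularity, and from an inaccurate first fit, keeping all data is polynomially slower. Guarantees for the last iterate, for nonconvex classes and for discrete actions remain open.

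## APPENDIX

### A. Proof of Theorem 1

We first prove four lemmas. They apply both to the shared estimator and to a single head of the clocked version. For a head, $\operatorname{av}$ means evaluation at the step that the head serves.

For a function $g$ of an episode, let $\bar g_t$ be its conditional mean in round $t$, given the estimators deployed in that round. Let $R_t$ and $R'_t$ be these conditional means for $\operatorname{av}\|e_{h-1}\|^2$ and $\operatorname{av}\|e_h\|^2$. Both lie in $[0,1]$ and vanish for $t=1$. Put $r_t=\mathbb ER_t$ and $r'_t=\mathbb ER'_t$. For the shared estimator, telescoping gives
$$R_t-R'_t\le 1/H.\tag{1}$$

For any sequence $(y_s)$, write $\langle y\rangle_t=\delta\sum_{s=1}^t\alpha^{t-s}y_s$. The weights sum to at most one. Define
$$x_t=\langle r\rangle_t,\qquad x'_t=\langle r'\rangle_t,\qquad \nu=\frac{\mu^2}{4D^2}\le\frac14 .$$
The gains of an episode and of the buffer are
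$$q_i(\phi)=\ell_i(\phi^\circ)-\ell_i(\phi),\qquad Q_t=\frac1n\sum_{i\in B_t}q_i,\qquad\Gamma_t=\max_{\mathcal F}Q_t=Q_t(\phi_t).$$
By Assumption 1, $\ell_i(\phi^\circ)=\operatorname{av}\|e_{h-1}\|^2$ and $\|\phi(X_h)-c\|\le2D$. Hence
$$q_i\le1,\qquad |q_i|\le4D^2,\qquad |q_i(\phi)-q_i(\phi')|\le4D\operatorname{av}\|(\phi-\phi')(X_h)\| .\tag{2}$$

**Lemma 1 (Gain).** *If episode $i$ was generated with $\phi$, then*
$$q_i(\phi)\le\operatorname{av}\|e_{h-1}\|^2-\operatorname{av}\|e_h\|^2,$$
*with equality if no output was clipped. In particular, $\bar q_t(\phi_{t-1})\le R_t-R'_t$ for $t\ge2$. Moreover, for $t\ge1$ and $\tau\in[0,1]$,*
$$\bar q_t(\phi^\circ+\tau u)\ge2\tau\mu R_t-\tau^2D^2.\tag{3}$$

*Proof.* Projection onto $\mathcal C$ does not increase the distance to $c$, so $\|\phi(X_h)-c\|\ge\|e_h\|$. This gives the first claim. For the second, expand
$$q_i(\phi^\circ+\tau u)=2\tau\operatorname{av}u(X_h)^\top e_{h-1}-\tau^2\operatorname{av}\|u(X_h)\|^2\tag{4}$$
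and apply Assumption 2. In round 1 the linear term and $R_1$ both vanish. ∎

**Lemma 2 (Concentration).** *Let $g$ be a fixed function of an episode with $|g|\le1$. Then $Z=\frac\delta n\sum_{i\in B_t}g_i-\langle\bar g\rangle_t$ has mean zero, and $\mathbb P(|Z|>\varepsilon)\le2e^{-\varepsilon^2/(4\delta)}$ for $\varepsilon\in(0,1]$.*

*Proof.* Reveal all deletion coins of an episode in the round in which it is collected. They are independent of that episode and of the earlier rounds. In this filtration, $Z$ is the sum over $s\le t$ of the martingale differences
$$\delta\Big(\frac1n\sum_{i\text{ from round }s}\mathbf 1\{i\in B_t\}g_i-\alpha^{t-s}\bar g_s\Big).$$
Each is bounded by $2\delta$ and has conditional variance at most $\delta^2\alpha^{t-s}$. These variances sum to at most $\delta$. For differences bounded by $b$ with total conditional variance at most $v$, Freedman's inequality [16] gives the tail bound $2\exp(-\varepsilon^2/(2v+2b\varepsilon/3))$. The claim follows. ∎

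The next lemma gives a coarse bound that needs no excitation.

**Lemma 3 (Coarse bound).** *Under Assumptions 1 and 2, for each $\eta>0$ there are $\delta_0,A>0$ such that, for $0<\delta\le\delta_0$ and each $T\ge A/\delta$, with probability at least $1-\delta^8$,*
$$\langle R'\rangle_T\le\langle R\rangle_T-\nu\langle R\rangle_T^2+\eta .$$
*The constants depend only on $\eta$, $D$ and the covering numbers of $\mathcal F$.*

*Proof.* We may assume $\eta\le1$. Set $\zeta=\eta/(26D^2)$ and $J=\lceil\delta^{-1}\log(1/\zeta)\rceil$, so that $\alpha^J\le\zeta$. Choose $A$ so that $T>J$. Partition $\mathcal F-\mathcal F$ into $N$ cells of supremum diameter at most $\zeta$, and put $\varepsilon=\zeta^3/N$.

Apply Lemma 2 to $g\equiv1$ with accuracy $1$. Apply it also to $q(\phi)/(4D^2)$ with accuracy $\varepsilon/(8D^2)$, for each $\phi$ in an $\varepsilon/(24D)$-net of $\mathcal F$. By (2) and a union bound, for small $\delta$ we have, with probability at least $1-\delta^8$,
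$$\sup_{\mathcal F}|\delta Q_t-\langle\bar q\rangle_t|\le\varepsilon\qquad(T-J\le t<T).$$
Work on this event. Take $\delta$ so small that also $\sup_{\mathcal F}|\langle\bar q\rangle_t-\langle\bar q\rangle_{t-1}|\le8D^2\delta\le\varepsilon$.

Let $\phi_t^*$ maximize $\langle\bar q\rangle_t$, with value $g_t^*\in[0,1]$. For $T-J<t\le T$, the estimator $\phi_{t-1}$ maximizes $\delta Q_{t-1}$ and is therefore $4\varepsilon$-optimal for $\langle\bar q\rangle_t$. Put $\Delta_t=\phi_t^*-\phi_{t-1}$. For a function $v$, let $\|v\|_s^2$ be the integral of $\operatorname{av}\|v(X_h)\|^2$ under the episode law of round $s$. Since $\langle\bar q\rangle_t$ is a concave quadratic and $\mathcal F$ is convex, first-order optimality of $\phi_t^*$ gives
$$\delta\sum_{s\le t}\alpha^{t-s}\|\Delta_t\|_s^2\le4\varepsilon.\tag{5}$$

Call a round $t\in(T-J,T]$ *large* if $\|\Delta_t\|_t>2\zeta$, and assign it to the cell containing $\Delta_t$. Let $t$ be the last large round of some cell. Every large round $s$ of that cell has $\|\Delta_t\|_s>\zeta$. By (5), the weights $\delta\alpha^{T-s}$ of these rounds sum to at most $4\varepsilon/\zeta^2$. Summing over the cells, the large rounds have total weight at most $4\zeta$.

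By (2) and Lemma 1,
$$g_t^*\le\alpha g_{t-1}^*+\delta\bar q_t(\phi_t^*)\le\alpha g_{t-1}^*+\delta\big(R_t-R'_t+4D\|\Delta_t\|_t\big).$$
Iterate this over the last $J$ rounds. The earlier rounds have total weight at most $\zeta$, and $\|\Delta_t\|_t\le D$. Hence
$$g_T^*\le\langle R-R'\rangle_T+2\zeta+4D(2\zeta+4D\zeta)\le\langle R-R'\rangle_T+\eta .$$
Finally, (3) with $\tau=\mu\langle R\rangle_T/D^2$ gives $g_T^*\ge\nu\langle R\rangle_T^2$. ∎

Once the buffer is accurate, excitation lets us replace $\eta$ by a term that shrinks with the risk.

**Lemma 4 (Sharp bound).** *Let Assumptions 1–3 hold and fix $A>0$. There are $\delta_1,C>0$, depending only on $A,d,D,\lambda$, with the following property. Suppose that $0<\delta\le\delta_1$ and $\mathbb P(\langle R\rangle_t>r_0/4)\le\delta^7$ for all $t\ge A/\delta$. Then for all $T\ge1$,*
$$x'_T\le x_T-\nu x_T^2+C\big(\alpha^T+\delta^2+\delta x_T+\delta\langle x\rangle_T\big).\tag{6}$$

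*Proof.* Take $\delta\le1/2$ and put $t_0=\lceil(A+3)/\delta\rceil$. Then $\alpha^{t_0-1}\le1/4$, and $\alpha^{-t_0}$ is bounded in terms of $A$. For $T\le t_0$, inequality (6) holds once $C\ge\alpha^{-t_0}$.

*Step 1: excitation of the buffer.* Let $M_i=\operatorname{av}\Psi(X_{i,h})^\top\Psi(X_{i,h})$ and $\mathbf M_t=\frac1n\sum_{i\in B_t}M_i$. For $t\ge t_0$, rounds $2,\dots,t$ have total weight at least $3/4$. If $\langle R\rangle_t\le r_0/4$, the rounds with $R_s>r_0$ have weight at most $1/4$. Assumption 3 then gives $\langle\bar M\rangle_t\succeq\lambda I/2$.

Apply Lemma 2 to each entry of $M_i$, with accuracy $\min\{1,\lambda/(4d)\}$. For small $\delta$ and $t\ge t_0$, it follows that the event
$$\mathcal E_t=\Big\{\mathbf M_t\succeq\frac{\lambda}{4\delta}I\Big\}$$
has probability at least $1-2\delta^7$.

*Step 2: one round.* Fix $t\ge t_0$ and regard all losses as functions of $w$. Let $\iota_i$ indicate that episode $i\in B_t$ survives the next deletion. Then $Q_{t+1}=\alpha Q_t+Y+P$, where
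$$Y=\frac1n\sum_{i\in B_t}(\iota_i-\alpha)q_i,\qquad P=\frac1n\sum_{i\text{ from round }t+1}q_i .$$
Let $\Delta=w_{t+1}-w_t$, and evaluate all gradients at $w_t$. Optimality of $w_t$ gives $\nabla Q_t^\top\Delta\le0$. Expanding the quadratic $Q_{t+1}$ around $w_t$ therefore gives
$$\Gamma_{t+1}\le Q_{t+1}(w_t)+(\nabla Y+\nabla P)^\top\Delta-\Delta^\top\mathbf M_{t+1}\Delta .$$
On $\mathcal E_{t+1}$ we maximize the right side over $\Delta$, and off $\mathcal E_{t+1}$ we use (2). This yields
$$\Gamma_{t+1}\le Q_{t+1}(w_t)+\frac{2\delta}\lambda\big(\|\nabla Y\|^2+\|\nabla P\|^2\big)+8D^2\frac{|B_{t+1}|}n\mathbf 1_{\mathcal E_{t+1}^c}.\tag{7}$$
The buffer size is a sum of independent indicators with mean at most $n/\delta$, so $\mathbb E(|B_{t+1}|/n)^2\le2/\delta^2$. By Cauchy–Schwarz, the last term of (7) has mean at most $16D^2\delta^{5/2}$. This is at most $\delta^2$ for small $\delta$.

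Since $\|\Psi\|\le1$, we have $\|\nabla q_i(w)\|^2\le4\ell_i(w)$. Given the run up to the choice of $w_t$, the variables $\iota_i-\alpha$ are independent and centered, with variance at most $\delta$. Hence $\mathbb EY(w_t)=0$ and
$$\mathbb E\|\nabla Y\|^2\le\frac{4\delta}n\mathbb E\sum_{i\in B_t}\ell_i(w_t)\le\frac{4\delta}n\mathbb E\sum_{i\in B_t}\ell_i(w^\circ)=4x_t .$$
For the new episodes, Jensen's inequality and the identity $\ell_i(w_t)=\ell_i(w^\circ)-q_i(w_t)$ give
$$\mathbb E\|\nabla P\|^2\le4r_{t+1}-4\mathbb EP(w_t).$$
Put $\epsilon=8\delta/\lambda$ and require $\epsilon\le1/2$. Lemma 1 gives $\mathbb EP(w_t)\le r_{t+1}-r'_{t+1}$. Taking expectations in (7),
$$\mathbb E\Gamma_{t+1}\le\alpha\mathbb E\Gamma_t+(1-\epsilon)(r_{t+1}-r'_{t+1})+\epsilon(r_{t+1}+x_t)+\delta^2 .$$

*Step 3: iteration.* Iterate from $t_0$ to $T$ and multiply by $\delta$. We have $\delta\mathbb E\Gamma_{t_0}\le1$, and the rounds up to $t_0$ have weight at most $\alpha^{T-t_0}$. Therefore
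$$\delta\mathbb E\Gamma_T\le(1-\epsilon)(x_T-x'_T)+E,\qquad E=2\alpha^{T-t_0}+\epsilon\big(x_T+2\langle x\rangle_T\big)+\delta^2 .$$
For the deterministic choice $\tau=\mu x_T/D^2$, Lemma 2 and (3) give
$$\delta\mathbb E\Gamma_T\ge\delta\mathbb EQ_T(\phi^\circ+\tau u)\ge\nu x_T^2 .$$
Dividing by $1-\epsilon\in[1/2,1]$, we obtain $x_T-x'_T\ge\nu x_T^2-2E$. This implies (6). ∎

**Proof of Theorem 1.** Since $r_1=0$, we have $\bar r_T=x_T/(1-\alpha^{T-1})$. Thus $\bar r_T\le2x_T$ when $\alpha^{T-1}\le1/2$.

(a) Apply Lemma 3 with a parameter $\eta'$. By (1), with probability at least $1-\delta^8$,
$$\nu\langle R\rangle_T^2\le1/H+\eta'.\tag{8}$$
Hence $x_T\le(2D/\mu)(H^{-1/2}+\sqrt{\eta'})+\delta^8$. Choose $\eta'$ and $\delta_0$ small, and enlarge $A$ so that $\alpha^{T-1}\le1/2$.

(b) The covering numbers of a linear class are bounded in terms of $d$ and $D$. Since $\bar r_T\le1$, by enlarging $C$ we may assume that $\delta$ is small, that $H\ge32/(\nu r_0^2)$, and that $\alpha^{T-1}\le1/2$. With $\eta'=\nu r_0^2/32$, inequality (8) verifies the hypothesis of Lemma 4.

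Put $\omega_t=\alpha^{t/2}+\delta+H^{-1/2}$. By (1) and (6), for all $t\ge1$,
$$\nu x_t^2\le(1+C)\omega_t^2+C\delta\big(x_t+\langle x\rangle_t\big).$$
Because $\delta/(1-\sqrt\alpha)\le2$, we have $\langle\omega\rangle_t\le2\omega_t$. Let $\Lambda=\sup_tx_t/\omega_t$, which is finite since $\omega_t\ge\delta$. Dividing the last display by $\omega_t^2$ and taking the supremum gives
$$\nu\Lambda^2\le1+C+3C\Lambda .$$
So $\Lambda$ is bounded in terms of $C$ and $\nu$, which proves the bound. For $\delta=2\log T/T$, we have $\alpha^{T/2}\le1/T$. ∎

### B. Proof of Theorem 2

Let $R_t^h$ be the conditional mean of $\|e_h\|^2$ in round $t$, and put $x_t^h=\mathbb E\langle R^h\rangle_t$. For head $h+1$, the quantities $(R,R')$ of Appendix A are $(R^h,R^{h+1})$. As above, it suffices to bound $x_T^h$ for small $\delta$.

Set $\eta=\nu r_0^2/32$ and $h_0=\lceil1/\eta\rceil$. The map $\rho\mapsto\rho-\nu\rho^2+\eta$ is increasing on $[0,1]$. It preserves $[0,r_0/4]$ and lowers every larger value by at least $\eta$. For $h\ge h_0$, apply Lemma 3 to heads $h-h_0+1,\dots,h$. This gives, for $t\ge A/\delta$,
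$$\mathbb P\big(\langle R^h\rangle_t>r_0/4\big)\le h_0\delta^8\le\delta^7 .$$
Hence (6) holds for every head $h+1$ with $h\ge h_0$.

Put $\omega_t=\alpha^{t/2}+\delta$ and $\Lambda=\max\{h_0,2/\nu,8C/\nu\}$. We show by induction on $h$ that
$$x_t^h\le\Lambda(1/h+\omega_t)\qquad\text{for all }t.$$
This is trivial for $h\le h_0$. Suppose it holds for some $h\ge h_0$. Fix $T$ and let $U=\Lambda(1/h+\omega_T)$.

If $U>2$, the claimed bound for $h+1$ exceeds one and there is nothing to prove. Otherwise, note that $x-\nu x^2$ is increasing on $[0,2]$, that $\langle x^h\rangle_T\le2U$, and that $\delta\le\omega_T\le U/\Lambda$. Then (6) gives
$$x_T^{h+1}\le U-\nu U^2+C(\omega_T^2+3\delta U)\le U-\frac\nu2U^2\le U-\frac\Lambda{h^2}\le\Lambda\Big(\frac1{h+1}+\omega_T\Big).$$
This completes the induction. ∎

### C. Proof of Theorem 3

In this subsection, $C$ and $\kappa$ denote positive constants that depend only on $D,\mu,\lambda,r_0,\varrho,L$ and may change from line to line.

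**Lemma 5 (Cost of an update).** *Every $w\in W$ satisfies $R(\phi_w)\ge\kappa\max\{\|w-w^\circ\|,H^{-1/2}\}$.*

*Proof.* Put $\theta=\|w-w^\circ\|\le D$ and $R=R(\phi_w)$. We may assume $R\le r_0$, since otherwise the claim is immediate. Define the proposed update and the clipped amount by
$$v_h=\phi_w(X_h)-\hat c_{h-1},\qquad\chi_h=\phi_w(X_h)-\hat c_h .$$
The vectors $v_h$, $\chi_h$ and $\hat c_h-\hat c_{h-1}$ all have norm at most $\theta$.

*Small updates are slow.* We have $\|e_h\|\ge\|e_0\|/2$ whenever $h\theta\le\|e_0\|/2$. This covers at least $\min\{H,\|e_0\|/(2\theta)\}$ of the indices $0,\dots,H-1$. By Assumption 4(i) and Jensen's inequality,
$$R\ge\tfrac18\mathbb E\|e_0\|^3\min\Big\{1,\frac1{\theta H}\Big\}\ge\kappa\min\Big\{1,\frac1{\theta H}\Big\}.\tag{9}$$

*Large updates are noisy.* If $\chi_h\ne0$, then $\hat c_h$ lies on the boundary of $\mathcal C$, so $\|e_h\|\ge\varrho$. Thus $\|\chi_h\|\le\theta\|e_h\|^2/\varrho^2$. With $R_c=\mathbb E[\operatorname{av}\|e_{h-1}\|^2\mid c]\le1$, this gives
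$$\mathbb E[\operatorname{av}\|\chi_h\|\mid c]\le C(\theta R_c+1/H).\tag{10}$$
We also have $\sum_hv_h=\hat c_H-\hat c_0+\sum_h\chi_h$. Together with (10) and Assumption 4(iii), this implies
$$\|m_w(c)\|\le L\theta\sqrt{R_c}+C(\theta R_c+1/H).$$
Using Assumption 4(iii) again,
$$\mathbb E[\operatorname{av}v_h^\top e_{h-1}\mid c]\le\|m_w(c)\|\sqrt{R_c}+L\theta R_c\le C(\theta R_c+1/H).\tag{11}$$
Since $e_{h-1}-v_h=e_h-\chi_h$, we have
$$\|v_h\|^2\le2v_h^\top e_{h-1}+\|e_h\|^2-\|e_{h-1}\|^2+3D\|\chi_h\| .$$
Average over $h$ and take expectations. Assumption 3, (10) and (11) give
$$\lambda\theta^2\le C_1(\theta R+1/H)$$
for a constant $C_1$.

If $\theta^2\ge2C_1/(\lambda H)$, then $R\ge\lambda\theta/(2C_1)$, and the lemma follows. Otherwise $\theta\le CH^{-1/2}$, and (9) gives $R\ge\kappa H^{-1/2}$, so the lemma follows again. ∎

**Proof of Theorem 3.** Part (a) is contained in Lemma 5.

For a nonempty set $S$ of episodes, let $w_S$ be a least squares fit and let $g_S\in[0,1]$ be its mean gain on $S$. Let $\beta_S$ be the mean over $S$ of $\operatorname{av}u(X_h)^\top e_{h-1}$. Since $|\beta_S|\le D$, we may take $\tau=\max\{\beta_S,0\}/D^2$ in (4). This gives $\sqrt{g_S}\ge\beta_S/D$.

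We claim that $g_S\le\|w_S-w^\circ\|^2/\varrho^2$. This is clear if $\|w_S-w^\circ\|>\varrho$. Otherwise, by Assumption 4(ii), the point $w^\circ+\tau(w_S-w^\circ)$ lies in $W$ for all $\tau\in[0,2]$. Its mean gain has the form $2\tau b_1-\tau^2b_2$ with $0\le b_2\le\|w_S-w^\circ\|^2$, and it is maximal at $\tau=1$. Hence $g_S=b_1=b_2$, which proves the claim.

Combining these two facts with Lemma 5,
$$R(\phi_{w_S})\ge\kappa\sqrt{g_S+1/H}\ge\kappa\beta_S/D.\tag{12}$$

(b) Let $S$ be $B_t$ or a uniformly random subset of $B_t$ of prescribed size. Put $\Sigma_t=r_1+\dots+r_t$. Assumption 2 gives $\mathbb E\beta_S\ge\mu\Sigma_t/t$. By (12), $r_{t+1}\ge\gamma\Sigma_t/t$ for a constant $\gamma\in(0,1]$. Therefore
$$\Sigma_{t+1}\ge(1+\gamma/t)\Sigma_t\ge(1+1/t)^\gamma\Sigma_t .$$
It follows that $\Sigma_T\ge r_2(T/2)^\gamma$. Then $\mathbb ER(\phi_T)=r_{T+1}\ge\gamma\Sigma_T/T$ gives the claim.

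(c) Now no output is clipped. By the equality case of Lemma 1, every episode of round $t+1$ has $q_i(\phi_t)\ge-1/H$. Hence
$$\Gamma_{t+1}\ge Q_{t+1}(\phi_t)\ge\Gamma_t-1/H .$$
Since $\Gamma_t=t\,g_{B_t}$, we obtain $g_{B_t}+1/H\ge2g_{B_2}/t$ for all $t\ge2$. By (12), simultaneously for all $2\le t\le T$,
$$R(\phi_t)\ge\kappa\sqrt{g_{B_2}/T}\ge\frac{\kappa\beta_{B_2}}{D\sqrt T}.$$
Take expectations and use $\mathbb E\beta_{B_2}\ge\mu r_2/2$. ∎

### D. Proof of Theorem 4

Let $c$ be uniform on $\{\pm1/4\}$. Take $\mathcal C=[-1/2,1/2]$, $\hat c_0=0$, $K(c)(s)=c$ and zero rewards. The state consists of a flag and two sensor readings $y^1,y^2$, which start at zero. The flag is drawn once per episode, independently of $c$, and is raised with probability $1/(2N)$.

In instance $j\in\{1,2\}$, sensor $j$ has mean $c$. The other sensor has mean $-c$ if the flag is raised and mean $c$ otherwise. Each reading has independent noise, uniform on $[-1/4,1/4]$. Let $\Psi(X_h)=(a_{h-1},y_h^1,y_h^2)$ and let $W$ be the probability simplex.

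The first feature gives Assumption 1, and sensor $j$ gives Assumption 2 with $\mu=1$. For Assumption 3, fix $v=(v_0,v_1,v_2)$. The sensor noise gives
$$\mathbb E\operatorname{av}(\Psi v)^2\ge(v_1^2+v_2^2)/48 .$$
If $R(\phi)\le1/64$, then $\mathbb E\operatorname{av}a_{h-1}^2\ge(1/4-1/8)^2$, and so
$$\mathbb E\operatorname{av}(\Psi v)^2\ge v_0^2/128-(v_1^2+v_2^2)/2 .$$
A positive combination of these two bounds gives an absolute constant $\lambda$.

Now draw $j$ uniformly at random. With probability at least $1/2$, no training episode is flagged. Given this event, the learned estimator is independent of $j$. The observations in a flagged test episode are then independent of $c$, because changing both $j$ and the sign of $c$ preserves their law. Every estimate in such an episode has mean squared error at least $1/16$. The risk averaged over $j$ is therefore at least
$$\frac12\cdot\frac1{2N}\cdot\frac1{16}=\frac1{64N}.$$
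One of the two instances has at least this risk. ∎

### E. Calculations for nonlinear plants

The normalizations of Section III hold after rescaling $c$ and $w$, which affects only constants. We have
$$z_h=\hat c_{h-1},\qquad y_h=c+\eta_h,\qquad\eta_h=G(s_{h-1})^\dagger\xi_h .$$
Given $c$ and the past, $\eta_h$ is centered and has a density. Its conditional covariance lies between two fixed positive multiples of $I$.

*The assumptions.* Take $\phi^\circ=z_h$ and $\phi^+=y_h$. Then Assumptions 1 and 2 hold with $\mu=1$.

Since $\operatorname{Cov}(c)\succ0$, the second moment matrix of $(c,c+\eta_h,b)$ is at least $\lambda_0I$ for a fixed $\lambda_0>0$. The feature vector $(z_h,y_h,b)$ differs from this vector by $(e_{h-1},0,0)$. Its averaged second moment matrix is therefore at least $(\lambda_0/2-R(\phi))I$. This gives Assumption 3.

Assumption 4(i) follows from the choice of the cube and from $\operatorname{Cov}(c)\succ0$. Part (ii) holds because $W$ is a polytope. The conditional mean of the update is
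$$(U+V-I)c+bv-(U-I)e_{h-1},$$
which gives part (iii). The row constraint keeps all outputs in $\mathcal C$.

*The first fit.* In round 1, $\phi^\circ$ has zero loss, so $\phi_1$ also has zero loss. Within an episode of that round $z_h$ is constant, and hence so is $Vy_h$. Since $H>p$, the points $y_h$ affinely span $\mathbb R^p$ almost surely. Thus $V=0$. When $\phi_1$ is deployed, its estimates do not depend on $c$, and so $r_2\ge\operatorname{tr}\operatorname{Cov}(c)$.

*From risk to robustness gap.* In closed loop, $s_h=G(s_{h-1})e_{h-1}+\xi_h$. The relative loss of reward at context $c$ is therefore
$$\frac{\mathbb E[\operatorname{av}\|G(s_{h-1})e_{h-1}\|^2\mid c]}{\mathbb E\|\xi_1\|^2}.$$
This lies within constant factors of $R_c=\mathbb E[\operatorname{av}\|e_{h-1}\|^2\mid c]$. Clearly $\sup_{C_{ev}}R_c\ge R(\phi)$.

For the reverse bound, unroll the recursion $\hat c_h=U\hat c_{h-1}+V(c+\eta_h)+bv$. Since the $\eta_j$ are martingale differences,
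$$\mathbb E[\|e_h\|^2\mid c]=\|A_hc+d_h\|^2+\sum_{j\le h}\mathbb E\big[\|U^{h-j}V\eta_j\|^2\mid c\big],$$
where the matrix $A_h$ and the vector $d_h$ do not depend on $c$. Each term of the sum lies within fixed factors of $\|U^{h-j}V\|_F^2$, uniformly in $c$. Because $\operatorname{Cov}(c)\succ0$ and $C_{ev}$ is bounded, the supremum over $C_{ev}$ of the squared norm of any affine map is at most a constant times its mean under $\mathcal D$. Hence $\sup_{C_{ev}}R_c\le CR(\phi)$.

The robustness gap is thus within constant factors of $R(\phi)$, uniformly in $\phi$ and $H$. The first claim of Corollary 5 follows from Theorem 1(b), and the second from Theorem 3(a) and (c). The third follows from Theorem 3(a) and the first claim with $T\to\infty$. ∎
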